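\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{Reverse Water-Filling by Rescaling in Distributed Computation of Inner Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
When two machines estimate inner products between their data, the accuracy is limited by the number of bits they exchange. Tavassolipour, Motahari and Manzuri Shalmani bounded the required rate from below for an arbitrary source, by reverse water-filling on the product of the two covariance matrices, and showed that the bound is tight for a Gaussian source. We give a short proof of this result in which no optimization problem is solved. Each weak coordinate of the source is stretched until its variance reaches the water level, and the same coordinate of the reconstruction is shrunk by the same factor. The cross term of the squared error does not change, and Shannon's lower bound for the new pair is exactly the claimed bound. The same rescaling identifies the cases of equality and proves the companion theorem on dimension reduction.
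\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{M}{any} learning algorithms see their data only through inner products. If the data are held by different machines, these products have to be computed from compressed vectors, and one wants to know the least rate that gives a prescribed accuracy. Tavassolipour et al.\ \cite{tmm} studied this question for distributed learning of Gaussian processes. Their main result is a lower bound on the rate for every source with a given covariance \cite[Theorem 1]{tmm}, together with its attainment for Gaussian sources \cite[Theorem 2]{tmm}. In this paper, we prove both statements from the nonnegativity of relative entropy and the expansion of a square.

The result has classical roots in information theory. The basic entropy bound is due to Shannon \cite{shannon}. Reverse water-filling for Gaussian sources appears in Kolmogorov \cite{kolmogorov}, and Sakrison \cite{sakrison} treated weighted squared error. Binia et al.\ \cite{bzz} showed that the rate-distortion function of a source is at least that of the Gaussian source with the same covariance, minus the relative entropy between the two. After a change of coordinates, this is the bound of \cite{tmm}. Gastpar and Sula \cite{gs} survey bounds of this type.

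The proofs that we know follow three routes. The first, taken in \cite{tmm}, optimizes a log-determinant over error covariance matrices and solves the matrix KKT conditions. It restricts the error covariance to lie below the source covariance. An arbitrary reconstruction need not obey this restriction, so a further step, such as passing to the conditional mean, is needed.

The second route is the textbook one \cite[Section 10.3.3]{ct}, used recently for matrix products by Ordentlich and Polyanskiy \cite{op}. It is usually written for Gaussian sources but adapts to general ones, and it is the simplest earlier proof we know. After decorrelating the source, one splits the problem into scalar problems, argues that each scalar distortion may be capped at the variance of its coordinate, and applies Shannon's bound to each. One then optimizes the allocation of distortion among the coordinates, by multipliers or by a concavity argument.

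The third route is the variational formula of Berger \cite{berger}, recalled in \cite[Appendix A]{gs}. It requires finding a multiplier function and verifying an integral inequality at every reconstruction point.

Our proof keeps the decorrelation and Shannon's bound. The splitting, the capping and the allocation problem are all replaced by one identity, \eqref{eq:square} below. Only this argument is claimed as new, and it has two relatives. The quadratic form in it is the one obtained by completing the square in Berger's integral with the optimal Gaussian multiplier. Also, scaling the two factors of an inner product by reciprocal amounts is a familiar device in the quantization of neural networks \cite{smooth}; here the two factors are the source and its own reconstruction.

Section \ref{sec:slb} recalls Shannon's bound with its proof, and Section \ref{sec:problem} sets up the problem. Section \ref{sec:schemes} proves the main result and then treats dimension reduction.

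\section{Shannon's Lower Bound}\label{sec:slb}

Logarithms are natural; dividing rates and entropies by $\log 2$ converts them to bits. We write $h$ for differential entropy, with $h=-\infty$ for a vector that has no density. A vector with finite second moments has $h<\infty$.

Let $v$ and $\hat v$ be random vectors in $\real^d$ with $h(v)$ finite, and let $\lambda>0$. Shannon's bound says that $\E\|v-\hat v\|^2\le d\lambda$ implies
\begin{equation}\label{eq:slb}
I(v;\hat v)\ge h(v)-\frac d2\log(2\pi e\lambda).
\end{equation}
To prove it, we may assume $I(v;\hat v)<\infty$. Then there is a conditional density $p(v\mid\hat v)$, and $I(v;\hat v)=h(v)+\E\log p(v\mid \hat v)$. Let $g$ be the density of $\N(0,\lambda I)$. Since relative entropy is nonnegative,
\begin{align*}
0&\le \E\log\frac{p(v\mid\hat v)}{g(v-\hat v)}\\
&=I(v;\hat v)-h(v)+\frac d2\log(2\pi\lambda)+\frac{\E\|v-\hat v\|^2}{2\lambda}.
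\end{align*}
The last term is at most $d/2$, which gives \eqref{eq:slb}. Equality forces $p(v\mid\hat v)=g(v-\hat v)$, that is, $v-\hat v$ is $\N(0,\lambda I)$ and independent of $\hat v$.

\section{Problem Definition}\label{sec:problem}

We use the setting of \cite{tmm}. One machine holds a zero mean random vector $x\in\real^d$ with covariance $Q_x$. A second machine forms a reconstruction $\hat x$ and uses $\langle\hat x,y\rangle$ in place of $\langle x,y\rangle$. Here $y$ is independent of $(x,\hat x)$, with zero mean and covariance $Q_y\succ0$. The squared error, averaged over $y$, is
\begin{equation}
\rho(x,\hat x)=(x-\hat x)^TQ_y(x-\hat x).
\end{equation}

\begin{definition}
The rate-distortion function $R(D)$ is the infimum of $I(x;\hat x)$ over all conditional distributions of $\hat x$ given $x$ such that $\E\rho(x,\hat x)\le D$.
\end{definition}

We also use the coordinates of \cite{tmm}. Write $Q_y^{1/2}Q_xQ_y^{1/2}=U\Lambda U^T$, with $U$ orthogonal and $\Lambda$ diagonal with entries $\Lambda_1\ge\dots\ge\Lambda_d$. The matrix $T=U^TQ_y^{1/2}$ satisfies
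\begin{equation}\label{eq:T}
T^TT=Q_y,\qquad TQ_xT^T=\Lambda .
\end{equation}
Hence $Q_xQ_y=T^{-1}\Lambda T$, so the $\Lambda_i$ are the eigenvalues of $Q_xQ_y$ and the columns of $T^{-1}$ are corresponding right eigenvectors. For $u=Tx$ and $\hat u=T\hat x$ we have
\begin{equation}\label{eq:u}
\rho(x,\hat x)=\|u-\hat u\|^2,\qquad \E\,uu^T=\Lambda .
\end{equation}

\section{Transmission Schemes}\label{sec:schemes}

We consider two ways of restricting the reconstruction. Compression limits its information about $x$, and dimension reduction confines it to a subspace.

\subsection{Compression}

The first theorem is the lower bound, which holds for every source distribution.

\begin{theorem}[{\cite[Theorem 1]{tmm}}]\label{thm:lower}
Let $Q_x\succ0$ and $0<D\le\tr(Q_xQ_y)$. Choose $\lambda>0$ so that the numbers $q_i=\min(\lambda,\Lambda_i)$ have sum $D$. Then $R(D)\ge R_{lb}(D)$, where
\begin{equation}\label{eq:lb}
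R_{lb}(D)=h(x)-\frac12\log\frac{(2\pi e)^d}{\det Q_y}-\frac12\sum_{i=1}^d\log q_i .
\end{equation}
\end{theorem}

\begin{proof}
There is nothing to prove if $h(x)=-\infty$. Otherwise take any $\hat x$ with $\E\rho(x,\hat x)\le D$, and set
\begin{equation}\label{eq:rescale}
s_i=\sqrt{\lambda/q_i}\ge1,\qquad v_i=s_iu_i,\qquad \hat v_i=\hat u_i/s_i .
\end{equation}
Since $v_i\hat v_i=u_i\hat u_i$,
\begin{equation}\label{eq:square}
(v_i-\hat v_i)^2=(u_i-\hat u_i)^2+(v_i^2-u_i^2)-(\hat u_i^2-\hat v_i^2).
\end{equation}
Here $\hat u_i^2-\hat v_i^2\ge0$, and $\E(v_i^2-u_i^2)=\max(\lambda,\Lambda_i)-\Lambda_i=\lambda-q_i$. Taking expectations and summing gives
\begin{equation}\label{eq:key}
\E\|v-\hat v\|^2\le\E\rho(x,\hat x)+d\lambda-\sum_{i=1}^d q_i .
\end{equation}
The right side is at most $d\lambda$. Therefore
\begin{align*}
I(x;\hat x)&\stackrel{\text{(a)}}{=}I(v;\hat v)
\stackrel{\text{(b)}}{\ge}h(v)-\frac d2\log(2\pi e\lambda)\\
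&\stackrel{\text{(c)}}{=}h(x)+\frac12\log\frac{\lambda^d\det Q_y}{\prod_i q_i}-\frac d2\log(2\pi e\lambda)\\
&=R_{lb}(D).
\end{align*}
Step (a) holds because $x\mapsto v$ and $\hat x\mapsto\hat v$ are invertible, (b) is \eqref{eq:slb}, and (c) is the change of variables $v=\diag(s_1,\dots,s_d)\,Tx$.
\end{proof}

The conditions on $Q_x$ and $D$ are implicit in \cite{tmm}. For singular $Q_x$ the expression \eqref{eq:lb} reads $\infty-\infty$, and for $D>\tr(Q_xQ_y)$ there is no $\lambda$. If $h(x)$ is finite, the endpoint $R(0)=\infty$ follows by letting $D\downarrow0$.

The theorem also covers blocks. Let $X$ be the vector in $\real^{nd}$ formed by $n$ i.i.d.\ copies of $x$, and let $\hat X$ have total expected distortion at most $nD$. Apply Theorem \ref{thm:lower} with the matrices $I_n\otimes Q_x$ and $I_n\otimes Q_y$. Every eigenvalue is repeated $n$ times, $\lambda$ is unchanged, and $h(X)=nh(x)$. Thus any code with $M$ codewords and this distortion has $\log M\ge I(X;\hat X)\ge nR_{lb}(D)$.

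The second theorem shows that the bound is attained for a Gaussian source. The construction is the usual backward test channel, as in \cite{tmm,ct}.

\begin{theorem}[{\cite[Theorem 2]{tmm}}]\label{thm:gauss}
In the setting of Theorem \ref{thm:lower}, let $x\sim\N(0,Q_x)$ and put
\begin{equation}\label{eq:Q}
Q=T^{-1}\diag(q_1,\dots,q_d)\,T^{-T}.
\end{equation}
Then $Q\preceq Q_x$, $\tr(QQ_y)=D$, and
\begin{equation}
R(D)=R_{lb}(D)=\frac12\sum_{i=1}^d\log\frac{\Lambda_i}{q_i}.
\end{equation}
This value is attained by $x=\hat x+z$, where $\hat x\sim\N(0,Q_x-Q)$ and $z\sim\N(0,Q)$ are independent.
\end{theorem}

\begin{proof}
By \eqref{eq:T} and $q_i\le\Lambda_i$, we have $Q\preceq Q_x$. So $\hat x$ exists and $\hat x+z\sim\N(0,Q_x)$. By \eqref{eq:T} again, the distortion is $\tr(QQ_y)=\sum_iq_i=D$, and $\det Q=\prod_iq_i/\det Q_y$. Hence $I(x;\hat x)=h(x)-h(z)=R_{lb}(D)$, which is optimal by Theorem \ref{thm:lower}. Finally, $h(x)-h(z)=\frac12\log(\det Q_x/\det Q)=\frac12\sum_i\log(\Lambda_i/q_i)$.
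\end{proof}

This completes the proof of the main result. As in \cite{tmm}, Theorem \ref{thm:gauss} evaluates the function $R(D)$. Block codes approaching this rate come from the general source coding theorem \cite{berger}, which is not used in any proof here.

The argument also shows when Theorem \ref{thm:lower} holds with equality. For any source with finite $h(x)$, a reconstruction of distortion at most $D$ has $I(x;\hat x)=R_{lb}(D)$ if and only if $x-\hat x$ is $\N(0,Q)$ and independent of $\hat x$. Sufficiency is the computation $I(x;\hat x)=h(x)-h(z)$ above. For necessity, equality in (b) makes $v-\hat v$ an $\N(0,\lambda I)$ vector independent of $\hat x$. Then $\E\|v-\hat v\|^2=d\lambda$, so the terms discarded from \eqref{eq:square} vanish almost surely. This means $\hat u_i=0$ whenever $s_i>1$. Thus $u_i-\hat u_i=(v_i-\hat v_i)/s_i$ for every $i$, and this variable has variance $q_i$, as required. In particular, the two properties $Q\preceq Q_x$ and $\tr(QQ_y)=D$ do not suffice in Theorem \ref{thm:gauss}. The matrix must be \eqref{eq:Q}, which is the one selected in the proof in \cite{tmm}.

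\subsection{Dimension Reduction}

The authors of \cite{tmm} observed that the best linear dimension reduction is governed by the same product of matrices as the best compression, and they proved this by a separate Lagrangian computation. The statement is a weighted form of the Eckart--Young theorem \cite{ey}. It too follows from \eqref{eq:key}, whose derivation used only \eqref{eq:u} and $\Lambda_i>0$. That inequality is therefore valid for every $\lambda>0$, and for discrete sources.

Let $x_1,\dots,x_n\in\real^d$ be data points, let $S_x=\frac1n\sum_jx_jx_j^T$, and let $S_y\succ0$ be the sample covariance at the second machine. Define $\rho$, $T$ and $\Lambda$ as in Section \ref{sec:problem}, with $S_x,S_y$ in place of $Q_x,Q_y$.

\begin{theorem}[{\cite[Theorem 3]{tmm}}]\label{thm:dim}
Let $1\le m<d$. If $\hat x_1,\dots,\hat x_n$ lie in a subspace of dimension $m$, then
\begin{equation}\label{eq:dim}
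\frac1n\sum_{j=1}^n\rho(x_j,\hat x_j)\ge\sum_{i>m}\Lambda_i .
\end{equation}
Let the columns of $V$ be any basis for the span of the first $m$ columns of $T^{-1}$, which are leading right eigenvectors of $S_xS_y$. Then equality holds for $\hat x_j=Vz_j$ with $z_j=(V^TS_yV)^{-1}V^TS_yx_j$.
\end{theorem}

\begin{proof}
Let $(x,\hat x)=(x_j,\hat x_j)$ with $j$ uniformly random. For \eqref{eq:dim} we may assume $\Lambda_{m+1}>0$. We may then assume that all $\Lambda_i>0$, since deleting the other coordinates from $u$ and $\hat u$ increases neither the distortion nor the dimension of the subspace.

Apply \eqref{eq:rescale} with $\lambda=\Lambda_m$. Then $\E\,vv^T\succeq\lambda I$, and $\hat v$ is orthogonal to $d-m$ fixed orthonormal vectors. Along each of them $v-\hat v$ has mean square at least $\lambda$. By \eqref{eq:key},
\begin{align*}
(d-m)\lambda&\le\E\|v-\hat v\|^2\\
&\le\E\rho(x,\hat x)+(d-m)\lambda-\sum_{i>m}\Lambda_i ,
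\end{align*}
which is \eqref{eq:dim}. The matrix $V(V^TS_yV)^{-1}V^TS_y$ is the orthogonal projection onto the column space of $V$ for the inner product given by $S_y=T^TT$. It therefore keeps $u_1,\dots,u_m$ and sets the other coordinates to zero, with distortion $\sum_{i>m}\Lambda_i$.
\end{proof}

The eigenvectors need not be orthogonal to one another. The normalization $V^TV=I$ required in \cite{tmm} is met by taking an orthonormal basis of their span.

\section{Conclusion}

We have shown that the reverse water-filling bound for distributed inner products is Shannon's lower bound applied to a rescaled source and an oppositely rescaled reconstruction. The proof treats all coordinates at once and does not need them to be independent. The same rescaling determines the optimal test channel and the optimal subspace, which explains why compression and dimension reduction depend on the same eigenvalues.

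\end{document}
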